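\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem*{notation}{Notation}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\floor}[1]{\left\lfloor #1\right\rfloor}
\newcommand{\avg}[1]{\left\langle #1\right\rangle}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bx}{\mathbf{x}}

\title{Sharp Error Bounds for the Seat Allocation Formula\\ under the Jefferson--D'Hondt Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
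Boratyn, S\l omczy\'nski, and Stolicki have shown that Jefferson--D'Hondt seat shares are an affine function of aggregate vote shares, assuming among other things that rounding residuals average to exactly $1/2$ and that multipliers are uncorrelated with vote shares. We replace these two assumptions with smoothness of the vote distribution and bound the resulting rounding error at every district magnitude. If districts have $m$ seats each, and the density of vote shares, extended by zero, has $h$ integrable derivatives, the expected rounding error in a seat share is at most $\kappa_hV/(m(m+1)^h)$ in absolute value. Here $V$ is an explicit variation of the density, and both the exponent and the constant $\kappa_h$ are optimal for every $h$ and every number of parties. For $c$ independent districts and a fixed number of parties, the error fluctuates by $O(1/(m\sqrt c))$. We also show that, in the probabilistic model of those authors, suitably chosen multipliers satisfy both assumptions approximately, which answers a question they left open.
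\end{abstract}

\noindent\textbf{Keywords:} apportionment, Jefferson--D'Hondt method, seat bias, rounding, rate of convergence

\section{Introduction}\label{secIntro}

The \textbf{Jefferson--D'Hondt method} converts votes into seats by scaling all vote shares with a common multiplier and rounding down. Large parties benefit from the rounding, and in a parliament elected from many districts their gains add up. Flis, S\l omczy\'nski, and Stolicki \cite{FSS} have described the overall effect by the \textbf{seat allocation formula}
\begin{equation}\label{eq:formula}
q_i=\hat p_i+\hat p_i\frac{\hat n}{2m}-\frac1{2m},\qquad i=1,\dots,\hat n,
\end{equation}
where $q_i$ is the seat share of the $i$-th party, $m$ is the mean district magnitude, $\hat n$ is the number of relevant parties, and $\hat p_i$ is the party's share of the votes cast for them. With parties ordered by decreasing vote totals $v_1\ge v_2\ge\dots$, the relevant ones are the first $\hat n$, where $\hat n$ is the largest $l$ such that $(2m+l)v_l>v_1+\dots+v_l$.

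The main theorem of Boratyn, S\l omczy\'nski, and Stolicki \cite[Sec.~4]{BSS} states that (\ref{eq:formula}) is exact under three assumptions:
\begin{itemize}
\item[(\textbf{A1})] a multiplier can be selected in each district so that, for every relevant party, the rounding residuals have mean $1/2$ over districts (\textbf{A1a}), and the renormalized vote shares have zero covariance with the renormalized multipliers (\textbf{A1b});
\item[(\textbf{A2})] only relevant parties win seats;
\item[(\textbf{A3})] the renormalized vote shares have zero covariance with the numbers of votes cast for relevant parties in the districts.
\end{itemize}
Assumptions \textbf{A2} and \textbf{A3} describe the party system and its geography. Assumption \textbf{A1}, by contrast, prescribes the outcome of the rounding that the formula is meant to predict. The three assumptions also force $\hat p_i$ into a finite set, because seat counts are integers, so they hold with probability zero whenever $\hat p_i$ has a continuous distribution. An argument that \textbf{A1a} holds approximately is offered in \cite[Sec.~5]{BSS}, and the corresponding question for \textbf{A1b} is left open. Consequently, no bound on the error of (\ref{eq:formula}) is obtained there.

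In this article we obtain such a bound without \textbf{A1}. Suppose, for simplicity, that the set of relevant parties is fixed, that all districts have magnitude $m$, and that \textbf{A2} and \textbf{A3} hold. Theorem~\ref{thm:main} then gives, for all integers $m,h\ge1$,
\begin{equation}\label{eq:intro}
\left|\E\left(q_i-\hat p_i-\hat p_i\frac{\hat n}{2m}+\frac1{2m}\right)\right|\le\frac{\kappa_hV}{m(m+1)^h},
\end{equation}
provided that the vote distribution in each district has $h$-th order variation at most $V$ (Definition~\ref{def:V}). The constants $\kappa_1=1/16$, $\kappa_2=\sqrt3/216$, $\kappa_3=1/768,\dots$ do not depend on the number of parties and cannot be lowered. The theorem also allows unequal magnitudes, accounts for violations of \textbf{A2} and \textbf{A3} by an explicit term, and bounds the fluctuations of the error when districts are independent.

The difficulty is that a multiplier depends on the vote shares being rounded. We avoid it by using a separate multiplier for each \emph{pair} of parties, chosen so that it stays constant when votes move within the pair.

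Sec.~\ref{secJDH} constructs these multipliers, and Sec.~\ref{secLit} reviews earlier work. Sec.~\ref{secMain} states and proves the main theorem. In Sec.~\ref{secA1} we answer the question about \textbf{A1b} and correct a claim made in \cite{BSS} about \textbf{A1a}. Sec.~\ref{secOpt} proves optimality.

\begin{notation}
Let:
\begin{itemize}
\setlength\itemsep{0.1em}
\item $n$ be the \emph{number of parties}, and $\hat n\in\{2,\dots,n\}$ be a fixed number (in applications the first $\hat n$ parties are the relevant ones, but our proofs use neither this nor any ordering of parties);
\item $c$ be the \emph{number of districts}, and let $\avg{x_k}:=c^{-1}\sum_{k=1}^cx_k$ and $\Cov_k(x_k,y_k):=\avg{x_ky_k}-\avg{x_k}\avg{y_k}$;
\item $m_k\in\N_+$ be the \emph{magnitude} of the $k$-th district, and $m:=\avg{m_k}$;
\item $v_i^k$ and $s_i^k$ be the \emph{numbers of votes and seats} of the $i$-th party in the $k$-th district;
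\item $\hat w_k:=\sum_{i\le\hat n}v_i^k$, assumed positive, $\hat m_k:=\sum_{i\le\hat n}s_i^k$, and $\hat m:=\avg{\hat m_k}$;
\item $\hat p_i^k:=v_i^k/\hat w_k$ and $\hat p_i:=\avg{v_i^k}/\avg{\hat w_k}$ be the district and aggregate \emph{renormalized vote shares};
\item $q_i:=\avg{s_i^k}/m$ be the \emph{aggregate seat share}.
\end{itemize}
\end{notation}

\begin{notation}
In addition, let:
\begin{itemize}
\setlength\itemsep{0.1em}
\item $\Delta_n:=\{\bx\in\R_{\ge0}^n:\sum_lx_l=1\}$, with densities and the norm $\|\cdot\|_1$ taken with respect to the Lebesgue measure in any $n-1$ of the coordinates;
\item $\partial_{ij}$ be the derivative in the direction that increases $x_i$ and decreases $x_j$, both at unit rate;
\item $\{t\}:=t-\floor t$ and $b(t):=\{t\}-\frac12$.
\end{itemize}
\end{notation}

\section{The Jefferson--D'Hondt Method and Pair Multipliers}\label{secJDH}

This section concerns one district, with magnitude $m$ and vote share vector $\mathbf p\in\Delta_n$, so we drop the index $k$.

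\subsection{Multipliers and Residuals}

\begin{definition}[Jefferson--D'Hondt method]
Arrange the numbers $a/p_l$, where $a\in\N_+$ and $p_l>0$, in a sequence $T_1\le T_2\le\dots$, breaking ties by party index. The \emph{number of seats} $s_l$ is the number of terms among the first $m$ that come from the $l$-th party.
\end{definition}

The function $N(\mu):=\sum_l\floor{\mu p_l}$ counts the terms not exceeding $\mu$. Hence
\begin{equation}\label{eq:T}
T_a=\min\{\mu:N(\mu)\ge a\}\ge a.
\end{equation}

\begin{definition}[Multipliers and rounding residuals]
A \emph{multiplier} is any $\mu\in[T_m,T_{m+1}]$. The \emph{rounding residual} of the $l$-th party under $\mu$ is $r_l(\mu):=\mu p_l-s_l$.
\end{definition}

If $p_l>0$, then $s_l/p_l\le T_m$ and $(s_l+1)/p_l\ge T_{m+1}$. Therefore, for every party and every multiplier,
\begin{equation}\label{eq:res}
0\le r_l(\mu)\le1,\qquad\text{and}\qquad r_l(\mu)=\{\mu p_l\}\ \text{ if }\mu<T_{m+1}\text{ or }\mu p_l\notin\mathbb Z.
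\end{equation}

\subsection{Pair Multipliers}

\begin{definition}[Pair multiplier]
For $i\ne j$ let $N_{ij}(\mu):=\floor{\mu(p_i+p_j)}+\sum_{l\ne i,j}\floor{\mu p_l}$. The \emph{pair multiplier} of parties $i$ and $j$ is
\[
\mu_{ij}:=\min\{\mu:N_{ij}(\mu)\ge m+1\}.
\]
\end{definition}

Thus $\mu_{ij}$ is the smallest multiplier of a fictitious election in which the two parties have merged and one seat has been added.

\begin{lemma}\label{lem:pair}
The number $\mu_{ij}$ is a multiplier of the original election. It satisfies $\mu_{ij}\ge m+1$, and it depends only on $m$ and $(p_l)_{l\ne i,j}$.
\end{lemma}

\begin{proof}
From $\floor x+\floor y\le\floor{x+y}\le\floor x+\floor y+1$ we get $N\le N_{ij}\le N+1$. Hence $N(\mu_{ij})\ge m$, which gives $\mu_{ij}\ge T_m$, and $N_{ij}(T_{m+1})\ge m+1$, which gives $\mu_{ij}\le T_{m+1}$. Next, $m+1\le N_{ij}(\mu_{ij})\le\mu_{ij}$. The last claim follows from $p_i+p_j=1-\sum_{l\ne i,j}p_l$.
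\end{proof}

\begin{definition}[Deviation]
The \emph{deviation} of party $i\le\hat n$ in the district is
\begin{equation}\label{eq:d}
d_i:=s_i-\hat p_i\left(\hat m+\frac{\hat n}2\right)+\frac12.
\end{equation}
\end{definition}

\begin{lemma}\label{lem:dec}
For every $i\le\hat n$,
\begin{equation}\label{eq:dec}
d_i=\sum_{j\le\hat n,\ j\ne i}\Big(\hat p_i\big(r_j(\mu_{ij})-\tfrac12\big)-\hat p_j\big(r_i(\mu_{ij})-\tfrac12\big)\Big).
\end{equation}
In particular,
\begin{equation}\label{eq:range}
|d_i|\le\tfrac12\big(1+(\hat n-2)\hat p_i\big).
\end{equation}
\end{lemma}

\begin{proof}
Since $\sum_{j\le\hat n}\hat p_j=1$ and $\sum_{j\le\hat n}(s_j+\frac12)=\hat m+\hat n/2$, we have
\[
d_i=\sum_{j\le\hat n}\Big(\hat p_j\big(s_i+\tfrac12\big)-\hat p_i\big(s_j+\tfrac12\big)\Big).
\]
The term $j=i$ vanishes. In each other term substitute $s_l+\frac12=\mu_{ij}p_l-(r_l(\mu_{ij})-\frac12)$ for $l=i,j$. As $\hat p_jp_i=\hat p_ip_j$, this yields (\ref{eq:dec}). By Lemma~\ref{lem:pair} and (\ref{eq:res}), the $j$-th term has absolute value at most $(\hat p_i+\hat p_j)/2$. Summing over $j$ gives (\ref{eq:range}).
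\end{proof}

\section{Prior Research on Seat Bias and Rounding Errors}\label{secLit}

The quantitative study of seat bias goes back to Sainte-Lagu\"e and P\'olya; see \cite{Janson,Pukelsheim} for its history. Schuster et al.\ \cite{SPDD} and Drton and Schwingenschl\"ogl \cite{DS} have computed the expected bias of parties ranked by size when vote shares are uniform on the simplex. For that distribution the remainder is $O(1/m)$ seats. Heinrich, Pukelsheim, and Schwingenschl\"ogl \cite{HPS}, Schwingenschl\"ogl \cite{Schw}, Pukelsheim \cite{Pukelsheim}, and Janson \cite[Sec.~6]{Janson} have treated general densities in the limit $m\to\infty$. Janson has also found the limit law of the seat excess for fixed vote shares and a large random magnitude, noting that he does not study the rate of convergence \cite[Remark~3.2]{Janson}. Bochsler \cite{Bochsler} has derived the single-district formula by postulating that residuals have mean $1/2$. The multi-district formula was tested on election data in \cite{FSS} and proved under \textbf{A1}--\textbf{A3} in \cite{BSS}, the work closest to ours.

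Apart from the worst-case inequality (\ref{eq:range}), which for $\hat n=n$ is \cite[Thm.~3.3]{Janson} and does not improve as $m$ grows, we know of no earlier bound on the expected deviation at a finite magnitude for general distributions and three or more parties.

Much more is known about rounding a single random variable to a \emph{fixed} grid. Plaue and Gutzeit \cite[Sec.~2]{PG} survey the subject, including bounds by Ushakov and Ushakov in terms of the variation of derivatives of the density. Our Lemma~\ref{lem:saw} is an estimate of this classical Euler--Maclaurin type, and its case $h=1$, with the constant $1/16$, corresponds to \cite[Thm.~6.2]{PG}. The idea of applying such estimates to Jefferson--D'Hondt residuals comes from \cite[Sec.~5]{BSS}. The inequality for floors used in Lemma~\ref{lem:pair} is familiar from the study of party mergers \cite{BY}. Our contribution is the decomposition (\ref{eq:dec}), which reduces apportionment to rounding on fixed grids, together with its consequences.

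\section{The Seat Allocation Theorem without Assumption A1}\label{secMain}

Fix $h\in\N_+$. With $B_{h+1}$ denoting the Bernoulli polynomial of degree $h+1$, put
\begin{equation}\label{eq:kappa}
\kappa_h:=\frac{\max_{[0,1]}B_{h+1}-\min_{[0,1]}B_{h+1}}{2\,(h+1)!}.
\end{equation}
The Fourier series of $B_{h+1}$ shows that $\kappa_h\le2\zeta(h+1)/(2\pi)^{h+1}$. For an integrable function $g$ on $\R$, let $\|g\|_{(h)}$ be the total variation norm of its $h$-th distributional derivative if this is a finite measure, and $\infty$ otherwise. For smooth $g$ it equals $\int|g^{(h)}|$.

\begin{definition}[Variation of a vote distribution]\label{def:V}
Let $\bP$ be a random vector in $\Delta_n$ with $\sigma:=P_1+\dots+P_{\hat n}>0$. For distinct $i,j\le\hat n$, condition on $(P_l)_{l\ne i,j}$, which fixes both $\sigma$ and $u_{ij}:=P_i+P_j$. Let $g_{ij}$ be the conditional density of $P_i$, regarded as a function on $\R$. The \emph{$h$-th order variation} for the $i$-th party is
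\[
V_{i,h}:=\sum_{j\le\hat n,\ j\ne i}\E\,\frac{\|t\,g_{ij}(t)\|_{(h)}+\|(u_{ij}-t)\,g_{ij}(t)\|_{(h)}}{\sigma}.
\]
If one of these conditional densities does not exist, we set $V_{i,h}:=\infty$.
\end{definition}

Suppose that $\hat n=n$ and that $\bP$ has a density $f$ whose extension by zero to the hyperplane $\sum_lx_l=1$ has integrable weak derivatives up to order $h$. Then Fubini's theorem gives
\begin{equation}\label{eq:Vf}
V_{i,h}=\sum_{j\ne i}\Big(\|\partial_{ij}^h(x_if)\|_1+\|\partial_{ij}^h(x_jf)\|_1\Big)<\infty.
\end{equation}

\begin{theorem}\label{thm:main}
Fix $\hat n$, the magnitudes $m_1,\dots,m_c$, and a party $i\le\hat n$.
\begin{enumerate}
\item[\textup{(a)}] In every election,
\begin{equation}\label{eq:main}
q_i=\hat p_i+\hat p_i\frac{\hat n}{2m}-\frac1{2m}+\gamma_i+\varepsilon_i,
\end{equation}
where $\varepsilon_i:=\avg{d_i^k}/m$ is the \emph{rounding term} and
\[
\gamma_i:=-\hat p_i\sum_{j>\hat n}q_j+\frac{\Cov_k(\hat p_i^k,\hat m_k)}m-\frac{\hat m+\hat n/2}m\cdot\frac{\Cov_k(\hat p_i^k,\hat w_k)}{\avg{\hat w_k}}
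\]
is the \emph{structural term}. In particular, $\gamma_i=0$ if \textbf{\textup{A2}} and \textbf{\textup{A3}} hold and $\Cov_k(\hat p_i^k,m_k)=0$.

\item[\textup{(b)}] Let the district vote share vectors $\bP_1,\dots,\bP_c$ be random, with any dependence between them, and with finite variations $V_{i,h}^1,\dots,V_{i,h}^c$. Then
\begin{equation}\label{eq:bias}
|\E d_i^k|\le\frac{\kappa_hV_{i,h}^k}{(m_k+1)^h}\quad\text{for every }k,\qquad\text{and}\qquad
|\E\varepsilon_i|\le\frac{\kappa_h}m\avg{\frac{V_{i,h}^k}{(m_k+1)^h}}.
\end{equation}

\item[\textup{(c)}] If, in addition, $\bP_1,\dots,\bP_c$ are independent and $\hat p_i^k\le p^*$ almost surely for all $k$ (one may always take $p^*=1$), then for every $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:conc}
|\varepsilon_i|\le\frac{\kappa_h}m\avg{\frac{V_{i,h}^k}{(m_k+1)^h}}+\frac{1+(\hat n-2)p^*}m\sqrt{\frac{\log(2/\delta)}{2c}}.
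\end{equation}
\end{enumerate}
\end{theorem}

Part (a) is an accounting identity, and the substance of the theorem lies in part (b). For its proof we need an estimate for a fixed grid.

\begin{lemma}\label{lem:saw}
If $g$ is integrable with compact support, $\mu\ne0$, and $a\in\R$, then
\[
\left|\int_\R b(\mu t+a)g(t)\,dt\right|\le\kappa_h|\mu|^{-h}\|g\|_{(h)}.
\]
\end{lemma}

\begin{proof}
Let $G(t)$ be $B_{h+1}(\{t\})/(h+1)!$ minus the midpoint of its range, so that $\max G=-\min G=\kappa_h$. The function $G^{(h-1)}$ is Lipschitz, and $G^{(h)}=b$ almost everywhere. If $g$ is smooth, $h$ integrations by parts give
\[
\int b(\mu t+a)g(t)\,dt=(-\mu)^{-h}\int G(\mu t+a)g^{(h)}(t)\,dt,
\]
and the bound follows. In general, convolve $g$ with a smooth, nonnegative, compactly supported approximate identity. The convolutions converge to $g$ in $L^1$, and their norms $\|\cdot\|_{(h)}$ do not exceed $\|g\|_{(h)}$.
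\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) Averaging (\ref{eq:d}) over districts, we obtain
\[
mq_i=\avg{\hat p_i^k}\left(\hat m+\frac{\hat n}2\right)+\Cov_k(\hat p_i^k,\hat m_k)-\frac12+\avg{d_i^k}.
\]
Since $\hat p_i=\avg{\hat p_i^k\hat w_k}/\avg{\hat w_k}$, we have $\avg{\hat p_i^k}=\hat p_i-\Cov_k(\hat p_i^k,\hat w_k)/\avg{\hat w_k}$. Moreover, $\hat m=m(1-\sum_{j>\hat n}q_j)$. Substituting and dividing by $m$ gives (\ref{eq:main}).

(b) Fix a district $k$ and write $\bP=\bP_k$. Consider the $j$-th term of (\ref{eq:dec}), and condition on $(P_l)_{l\ne i,j}$. By Lemma~\ref{lem:pair}, $\mu:=\mu_{ij}$ is then a constant, $\mu\ge m_k+1$, and $\mu$ is a multiplier whatever the value of $P_i\in[0,u_{ij}]$. As $P_i$ has a conditional density, almost surely neither $\mu P_i$ nor $\mu P_j$ is an integer. By (\ref{eq:res}), the conditional expectation of the term therefore equals
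\[
\frac1\sigma\int b(\mu u_{ij}-\mu t)\,t\,g_{ij}(t)\,dt-\frac1\sigma\int b(\mu t)\,(u_{ij}-t)\,g_{ij}(t)\,dt.
\]
By Lemma~\ref{lem:saw}, its absolute value is at most
\[
\frac{\kappa_h}{(m_k+1)^h}\cdot\frac{\|t\,g_{ij}(t)\|_{(h)}+\|(u_{ij}-t)\,g_{ij}(t)\|_{(h)}}\sigma.
\]
Taking expectations and summing over $j$ proves the first inequality in (\ref{eq:bias}). Averaging over $k$ proves the second.

(c) The deviation $d_i^k$ is a function of $\bP_k$, so $d_i^1,\dots,d_i^c$ are independent. By (\ref{eq:range}), they lie in an interval of length $\ell:=1+(\hat n-2)p^*$. For such variables Hoeffding's inequality \cite{Hoeffding} states that
\[
\Pr\big(|\avg{d_i^k}-\E\avg{d_i^k}|\ge t\big)\le2\exp(-2ct^2/\ell^2).
\]
Take $t=\ell\sqrt{\log(2/\delta)/(2c)}$ and apply (b).
\end{proof}

\begin{remark}[The theorem of \cite{BSS} as a special case]
Given multipliers $\mu_k$ with residuals $r_l^k$, let $\hat\mu_k:=\hat m_k+\sum_{l\le\hat n}r_l^k$. These are the renormalized multipliers, since $r_l^k=\hat p_l^k\hat\mu_k-s_l^k$. Hence
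\[
d_i^k=\hat p_i^k\left(\hat\mu_k-\hat m_k-\frac{\hat n}2\right)-\left(r_i^k-\frac12\right).
\]
Under \textbf{A1a} both brackets have mean zero over districts, so $m\varepsilon_i=\Cov_k(\hat p_i^k,\hat\mu_k)-\Cov_k(\hat p_i^k,\hat m_k)$. With \textbf{A1b}, \textbf{A2}, and \textbf{A3} this gives $\gamma_i+\varepsilon_i=0$, and (\ref{eq:main}) reduces to (\ref{eq:formula}).
\end{remark}

\begin{remark}[Scope]
In parts (b) and (c) the first $\hat n$ parties are chosen before the votes are drawn. The leading terms of (\ref{eq:main}) are the formula of \cite{FSS} on the event that these parties are the relevant ones. Seats won by the remaining parties enter through $\gamma_i$, and the theorem does not predict them.
\end{remark}

\begin{remark}[Other linear divisor methods]
Suppose that $\floor{\mu p_l}$ is replaced by $\floor{\mu p_l+\rho}$, where $0\le\rho<1$ and $m_k+1>n\rho$. Use $\floor{\mu(p_i+p_j)+2\rho}$ for the merged party, put $r_l(\mu):=\mu p_l+\rho-s_l$, and let
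\[
d_i:=s_i-\hat p_i\big(\hat m+\hat n(\tfrac12-\rho)\big)+\tfrac12-\rho.
\]
Again $N\le N_{ij}\le N+1$ and (\ref{eq:dec}) holds, while $N_{ij}(\mu)\le\mu+n\rho$. The same proof thus gives (\ref{eq:bias}) with $m_k+1-n\rho$ in place of $m_k+1$. For $\rho=1/2$ this bounds the bias of the Webster--Sainte-Lagu\"e method.
\end{remark}

The bound is informative at magnitudes that occur in practice, as the following example shows.

\begin{example}[Dirichlet vote shares]
Let $\hat n=n$, and let $\bP$ have the Dirichlet distribution with parameters $\alpha_1,\dots,\alpha_n>h$ summing to $\alpha_0$. Write $(x)_h$ for the falling factorial, $\mathrm B$ for the beta function, and $\beta_{x,y}$ for the beta density.

For $x,y>h$, Leibniz's rule gives $\beta_{x,y}^{(h)}=wQ$, where $w(t)=t^{x-1-h}(1-t)^{y-1-h}$ and $Q$ is a polynomial of degree $h$ with leading coefficient $(-1)^h(x+y-2)_h/\mathrm B(x,y)$. Integration by parts gives $\int_0^1wQ^2=(-1)^h\int_0^1\beta_{x,y}Q^{(h)}=h!\,(x+y-2)_h/\mathrm B(x,y)$. Since $\int_0^1w=\mathrm B(x-h,y-h)$, the Cauchy--Schwarz inequality yields
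\[
\|\beta_{x,y}\|_{(h)}\le\Lambda(x,y):=\left(\frac{h!\,(x+y-1)_{2h}\,(x+y-2)_h}{(x-1)_h\,(y-1)_h}\right)^{1/2}.
\]
Here $g_{ij}(t)=\beta_{\alpha_i,\alpha_j}(t/u_{ij})/u_{ij}$ and $\E u_{ij}^{1-h}=(\alpha_0-1)_{h-1}/(\alpha_i+\alpha_j-1)_{h-1}$. Therefore
\[
V_{i,h}\le\sum_{j\ne i}\frac{(\alpha_0-1)_{h-1}}{(\alpha_i+\alpha_j-1)_{h-1}}\cdot\frac{\alpha_i\Lambda(\alpha_i+1,\alpha_j)+\alpha_j\Lambda(\alpha_i,\alpha_j+1)}{\alpha_i+\alpha_j}.
\]
Take the parameters $(16,12,8,4)$, so that the mean vote shares are $40\%$, $30\%$, $20\%$, and $10\%$. For $i=1$ and $h=3$ the three terms are below $6100$, $8400$, and $27500$. In an $11$-seat district, the expected number of seats of the first party thus differs from the predicted $4.7$ by at most $42000/(768\cdot12^3)<0.032$. Exact proportionality would give $4.4$.
\end{example}

\section{Discussion of Assumption A1}\label{secA1}

Although Theorem~\ref{thm:main} does not need \textbf{A1}, it lets us determine how closely \textbf{A1} can be met. We work in the model of \cite[Sec.~5]{BSS}, of which we use the following features:
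\begin{itemize}
\item $\hat n=n$, and the pairs $(M_k,\bP_k)$ of district magnitudes and vote share vectors are independent copies of a pair $(M,\bP)$;
\item $M$ takes values in $\N_+$, has finite mean $m$, and is independent of $\bP$;
\item $\bP$ has mean $\mathbf p$ and a density $f$ that is continuously differentiable on $\Delta_n$ and vanishes on its faces.
\end{itemize}
Ties have probability zero, and $V_{i,1}<\infty$ by (\ref{eq:Vf}). Let $e_i:=\E d_i$ and $\eta:=\E(1/M)$.

\begin{corollary}\label{cor:model}
In this model, almost surely,
\[
\lim_{c\to\infty}q_i=p_i+p_i\frac n{2m}-\frac1{2m}+\frac{e_i}m,
\]
where $|e_i|\le\kappa_hV_{i,h}\,\E\big((M+1)^{-h}\big)$ for every $h$. In particular, $|e_i|\le\eta V_{i,1}/16$.
\end{corollary}

\begin{proof}
The strong law of large numbers shows that $q_i$ tends to $\E s_i^1/m$. By (\ref{eq:d}) and independence, $\E s_i^1=p_i(m+n/2)-\frac12+e_i$. To bound $e_i$, apply (\ref{eq:bias}) conditionally on $M$.
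\end{proof}

A \emph{selection} is a measurable function $U$ of $(M,\bP)$ such that $T_M\le U<T_{M+1}$ almost surely. If it supplies the multipliers in all districts, then as $c\to\infty$ the amounts by which \textbf{A1a} and \textbf{A1b} fail converge almost surely to
\[
A_i:=\E\{P_iU\}-\tfrac12\qquad\text{and}\qquad C_i:=\Cov(P_i,U),
\]
respectively. For $F\in C^1(\Delta_n)$ put
\[
K(F):=n^2\|F\|_1+\sum_j\sum_{l\ne j}\|x_l\,\partial_{jl}F\|_1,\qquad\text{and let}\qquad K_i:=K(x_if).
\]

\begin{theorem}\label{thm:A1}
In the above model:
\begin{enumerate}
\item[\textup{(a)}] every selection satisfies $e_i=C_i-A_i+p_i\sum_jA_j$ for all $i$;
\item[\textup{(b)}] the midpoint selection $U=(T_M+T_{M+1})/2$ satisfies, for all $i$,
\[
|A_i|\le\frac\eta{16}\,(2K_i+V_{i,1}),\qquad|C_i|\le\frac\eta8\Big(K_i+p_i\sum_jK_j\Big);
\]
\item[\textup{(c)}] there is $\eta_0>0$, depending only on $f$, such that if $\eta\le\eta_0$, then some selection has $A_i=0$ and $C_i=e_i$ for all $i$, and another has $A_i=-e_i$ and $C_i=0$ for all $i$.
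\end{enumerate}
Consequently, for $\eta\le\eta_0$, some selection makes all $A_i$ and $C_i$ vanish if and only if all $e_i$ vanish.
\end{theorem}

The proof rests on locating the endpoints of the multiplier interval on average.

\begin{lemma}\label{lem:T}
For every $F\in C^1(\Delta_n)$ and every $a\in\N_+$,
\[
\left|\int_{\Delta_n}\Big(T_a(\bx)-a-\frac{n-1}2\Big)F(\bx)\,d\bx\right|\le\frac{K(F)}{8a}.
\]
\end{lemma}

\begin{proof}
For almost every $\bx$ we have $N(T_a)=a$, and exactly one of the numbers $T_ax_j$ is an integer. Hence
\begin{equation}\label{eq:Tsum}
T_a-a-\frac{n-1}2=\sum_jb(T_ax_j)\,\mathbf 1(T_ax_j\notin\mathbb Z).
\end{equation}
Fix $j$. Write $x_j=t$ and $x_l=(1-t)y_l$ for $l\ne j$, where $\mathbf y\in\Delta_{n-1}$, and put $z:=t/(1-t)$. Then $d\bx=(1-t)^{n-2}dt\,d\mathbf y=(1-t)^ndz\,d\mathbf y$. (For $n=2$ there is no integration in $\mathbf y$.)

For almost every $\mathbf y$ the positive multiples of the numbers $1/y_l$ are distinct; list them as $\tau_1<\tau_2<\dots$. The $j$-th party holds exactly $k$ of the first $a$ seats, with the $a$-th seat going to another party, precisely when $T_a=\tau_{a-k}/(1-t)$ and $k<T_at<k+1$, ties aside. This is equivalent to
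\[
z\in I_k:=\left(\frac k{\tau_{a-k}},\frac{k+1}{\tau_{a-k}}\right),\qquad k=0,\dots,a-1,
\]
because for $z\in I_k$ the function $N$ jumps to the value $(a-k)+k$ at $\tau_{a-k}/(1-t)$. The intervals $I_k$ are disjoint, and the $j$-th term of (\ref{eq:Tsum}) vanishes almost everywhere outside them.

On $I_k$, with $\tau:=\tau_{a-k}$, that term equals $\tau z-k-\frac12$. It is the derivative of
\[
-\frac{(\tau z-k)(k+1-\tau z)}{2\tau},
\]
which vanishes at both ends of $I_k$ and is at most $1/(8\tau)$ in absolute value. By (\ref{eq:T}), $\tau=(1-t)T_a\ge(1-t)a$ throughout $I_k$. Furthermore,
\[
\frac\partial{\partial z}\big((1-t)^nF\big)=(1-t)^{n+1}\Big(\sum_{l\ne j}x_l\,\partial_{jl}F-nF\Big).
\]
Integrating by parts on each $I_k$, and then integrating over $\mathbf y$, we find that the integral of the $j$-th term against $F$ has absolute value at most
\[
\frac1{8a}\iint\Big|\sum_{l\ne j}x_l\,\partial_{jl}F-nF\Big|(1-t)^ndz\,d\mathbf y\le\frac1{8a}\Big(n\|F\|_1+\sum_{l\ne j}\|x_l\,\partial_{jl}F\|_1\Big).
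\]
Summation over $j$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:A1}]
Given a selection, let $Y:=U-M-n/2=\sum_l(r_l(U)-\frac12)$ and $\xi_i:=\E(P_iY)$. By (\ref{eq:res}) and (\ref{eq:d}), $\{P_iU\}-\frac12=P_iY-d_i$. Since $M$ is independent of $\bP$, we also have $\Cov(P_i,U)=\Cov(P_i,Y)$. Thus
\begin{equation}\label{eq:AC}
A_i=\xi_i-e_i,\qquad C_i=\xi_i-p_i\sum_j\xi_j.
\end{equation}
The deviations sum to zero, so $\sum_je_j=0$, and (a) follows.

For the midpoint selection, $Y$ is the average of $T_a-a-(n-1)/2$ over $a=M$ and $a=M+1$. Lemma~\ref{lem:T} with $F=x_if$, applied conditionally on $M$, gives $|\xi_i|\le\eta K_i/8$. Together with (\ref{eq:AC}) and Corollary~\ref{cor:model}, this proves (b).

For (c), let $L:=T_{M+1}-T_M$. For every $\boldsymbol\lambda\in\R^n$ with $\max_j|\lambda_j|<\frac12$,
\[
U_{\boldsymbol\lambda}:=\frac{T_M+T_{M+1}}2+L\sum_j\lambda_jP_j
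\]
is a selection. Its vector $(\xi_i)$ is $\boldsymbol\xi(\boldsymbol\lambda)=\boldsymbol\xi(\mathbf 0)+S\boldsymbol\lambda$, where $S_{ij}:=\E(LP_iP_j)$. Lemma~\ref{lem:T} with $F=x_ix_jf$ gives
\[
|S_{ij}-\E(P_iP_j)|\le\eta K(x_ix_jf)/4.
\]
The matrix $(\E(P_iP_j))$ is positive definite, because $\bP$ has a density on $\Delta_n$. Hence, for small $\eta$, the matrix $S$ is invertible, with the norm of $S^{-1}$ bounded in terms of $f$ alone. Both $\boldsymbol\xi(\mathbf 0)$ and $\mathbf e:=(e_i)$ are $O(\eta)$, with constants depending only on $f$. For small $\eta$, each of the equations $\boldsymbol\xi(\boldsymbol\lambda)=\mathbf e$ and $\boldsymbol\xi(\boldsymbol\lambda)=\mathbf 0$ therefore has a solution with $\max_j|\lambda_j|<\frac12$. By (\ref{eq:AC}), these solutions give the two selections in (c). The final assertion follows from (a) and (c).
\end{proof}

\begin{remark}[The choice of multipliers matters]
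It is claimed in \cite[Sec.~5]{BSS} that \textbf{A1a} holds approximately for every selection, with $|A_i|$ at most $1/(12u)$ times the total variation of the density of $P_i$ whenever $U\ge u$. This does not hold in general. For $U=T_M$, Lemma~\ref{lem:T} gives $|\xi_i+p_i/2|\le\eta K_i/8$, so $A_i\to-p_i/2$ when $M=m$ is constant and $m\to\infty$. This agrees with the limiting mean residual $(1-p_i)/2$ computed by Janson \cite[Sec.~4]{Janson}. The argument in \cite{BSS} equates the mean variation of the density of $P_i$ conditional on $U$ with the variation of its marginal density. That step is valid for independent variables, but a multiplier generally depends on the vote shares. None of our proofs uses the claim.
\end{remark}

\section{Optimality of the Error Bounds}\label{secOpt}

Finally, we show that neither the constant nor the exponent in (\ref{eq:bias}) can be improved, and that the order $1/(m\sqrt c)$ in (\ref{eq:conc}) is correct. In this section $\hat n=n$, and all districts have magnitude $m$.

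\begin{theorem}\label{thm:opt}
Let $n\ge2$.
\begin{enumerate}
\item[\textup{(a)}] For every $h\in\N_+$ and every $\kappa\in(0,\kappa_h)$ there is a constant $V\in(0,\infty)$ such that, for every sufficiently large $m$, some $C^\infty$ density supported in the interior of $\Delta_n$ satisfies
\[
V_{1,h}\le V\qquad\text{and}\qquad\E d_1\ge\frac{\kappa V}{(m+1)^h}.
\]
\item[\textup{(b)}] If the district vote share vectors are independent and have a common density that does not depend on $m$, then for every $i$,
\[
\E\varepsilon_i^2\ge\frac{1-o(1)}{12\,cm^2}\qquad\text{as }m\to\infty,\text{ uniformly in }c.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\nu:=m+n/2$. By (\ref{eq:d}), for every vote share vector $\bx$,
\begin{equation}\label{eq:int}
d_i+b(\nu x_i)\in\mathbb Z.
\end{equation}
We use Fej\'er's lemma: if $\varphi$ is integrable on $\R$ and $H$ is bounded, measurable, and $1$-periodic, then $\int\varphi(t)H(\nu t)\,dt\to\int\varphi\cdot\int_0^1H$ as $\nu\to\infty$. By passing to marginals, it also applies to integrals of $H(\nu x_i)$ against integrable functions on $\Delta_n$.

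(a) Fix $\kappa'\in(\kappa,\kappa_h)$. There is a smooth $1$-periodic function $\chi$ with
\[
\int_0^1|\chi^{(h)}|=1\qquad\text{and}\qquad-\int_0^1b\chi\ge\kappa'.
\]
Indeed, $\int_0^1b\chi=(-1)^h\int_0^1G\chi^{(h)}$, where $G$ is the continuous function from Lemma~\ref{lem:saw}. Take two disjointly supported smooth periodic bumps, each of mass $1/2$ per period, concentrated near a maximum and a minimum of $G$. Their difference has mean zero, so it has a periodic $h$-fold antiderivative. With a suitable sign and sufficiently narrow bumps, this antiderivative serves as $\chi$.

Choose $\tau\in(0,\frac12)$ so small that $\kappa'':=\kappa'-2\tau\|\chi\|_\infty>\kappa(1+2\tau)$. Let $f$ be a $C^\infty$ density with compact support in the interior of $\Delta_n$, such that $(n-2)x_1\le2\tau$ on the support. Choose $D>0$ so large that
\[
D\kappa''>\kappa V,\qquad\text{where }V:=V_{1,h}(f)+D(1+2\tau)+1.
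\]
For large $m$ define the density
\[
f_m(\bx):=\frac{f(\bx)\big(1+Dm^{-h}\chi(\nu x_1)\big)}{Z_m},
\]
where the normalizing constant $Z_m$ tends to $1$.

We first bound its variation. For $j\ne1$ and $l\in\{1,j\}$, Leibniz's rule gives
\[
\partial_{1j}^h\big(x_lf\,m^{-h}\chi(\nu x_1)\big)=x_lf\,\chi^{(h)}(\nu x_1)+O(1/m)
\]
uniformly on $\Delta_n$. On the support of $f$ we have $\sum_{j\ne1}(x_1+x_j)=1+(n-2)x_1\le1+2\tau$. By (\ref{eq:Vf}) and Fej\'er's lemma,
\[
\limsup_{m\to\infty}V_{1,h}(f_m)\le V_{1,h}(f)+D(1+2\tau)<V.
\]

We next bound the expected deviation from below. By (\ref{eq:range}), $|d_1|\le\frac12+\tau$ on the support of $f$. The integer in (\ref{eq:int}) is therefore at most $1$ in absolute value, and it is zero when $|b(\nu x_1)|<\frac12-\tau$. It follows that $d_1\chi(\nu x_1)\ge H(\nu x_1)$, where
\[
H:=-b\chi-\|\chi\|_\infty\mathbf 1\big(|b|\ge\tfrac12-\tau\big)\qquad\text{and}\qquad\int_0^1H\ge\kappa''.
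\]
Theorem~\ref{thm:main}(b), applied to $f$ with $h+1$ in place of $h$, gives $\int d_1f=O(m^{-h-1})$. By Fej\'er's lemma,
\[
\liminf_{m\to\infty}\,(m+1)^h\int d_1f_m\ge D\kappa''>\kappa V,
\]
which proves (a).

(b) Since $|b|\le\frac12$, (\ref{eq:int}) implies $|d_i|\ge|b(\nu x_i)|$. By Fej\'er's lemma, $\E d_i^2\ge\int_0^1b^2-o(1)=\frac1{12}-o(1)$. Independence then gives
\[
m^2\,\E\varepsilon_i^2=\frac{\operatorname{Var}d_i}c+(\E d_i)^2\ge\frac{\E d_i^2}c,
\]
and (b) follows.
\end{proof}

\end{document}
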